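\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\setenumerate{label={\upshape(\roman*)},noitemsep}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}

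\title{Metrizing More than Weak Convergence\\ with Maximum Mean Discrepancies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines all the notions of convergence of probability measures on
$\R^d$ that are preserved by changes of location and scale and are metrized by
the maximum mean discrepancy (MMD) of a bounded, Borel, characteristic kernel.
We prove that each of them consists of weak convergence together with
convergence of the masses of all translates of countably many linear subspaces,
and that every such notion occurs. The kernel need not be continuous,
stationary or vanishing at infinity. On the line there are exactly two
possibilities: weak convergence and convergence in Kolmogorov distance. In
every dimension an explicit kernel metrizes uniform convergence of distribution
functions, but for $d\ge2$ no bounded Borel kernel forces the probabilities of
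all half-spaces to converge. We also show that, when $d\ge 2$ and rotations
replace changes of scale, exactly two notions remain.
\end{abstract}

\section{Introduction}

A bounded measurable kernel $k$ embeds probability measures into its
reproducing kernel Hilbert space (RKHS) $\Hk$. The distance $d_k(P,Q)$ between
two embeddings is their maximum mean discrepancy (MMD). It is widely used in
testing and model fitting because it is easy to estimate from samples
\citep{gretton12}. To interpret a small MMD, one needs to know what
$d_k(P_n,P)\to0$ says about $P_n$ and $P$.

For the usual kernels it says that $P_n\to P$ weakly. This is often less than
one wants. If $P$ has atoms, or if one of its coordinates is discrete, weak
convergence gives neither uniform convergence of the distribution functions nor
convergence of the probability that a linear score exceeds a threshold. A
continuous kernel cannot do better. But neither the definition of the MMD nor
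its estimators require continuity, so one may hope to reach these stronger
notions with other kernels. We therefore ask:
\begin{quote}
Which notions of convergence, besides weak convergence, can an MMD metrize?
\end{quote}
Some restriction is needed. Adding $f(x)f(y)$ to a kernel makes the MMD track
the mean of $f$, for any one bounded Borel function $f$. We only require that
the convergence does not depend on the choice of origin and unit: if $X_n$
converges to $X$, then $\lambda X_n+a$ converges to $\lambda X+a$. Weak,
Kolmogorov, half-space, setwise, total variation and Wasserstein convergence
all have this property.

\subsection{Earlier results, contributions and outline}

Sufficient conditions for an MMD to metrize weak convergence were given by
\citet{sriperumbudur10} and \citet{sriperumbudur16}. Our starting point is the
following characterization, which we state on $\R^d$.

\begin{theorem}[\citealp{simon23}]\label{thm:source}
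Let $k$ be a bounded Borel kernel whose RKHS consists of continuous functions
vanishing at infinity. Its MMD metrizes weak convergence exactly when $k$ is
continuous and separates all finite signed measures.
\end{theorem}

Two features of this result matter here. First, \citet{simon23} allow measurable
kernels, and show that continuity is what makes weak convergence imply MMD
convergence. This caps the strength of continuous kernels, but leaves open what
the others can achieve. Second, they show that a continuous characteristic
kernel may let mass escape to infinity, which refutes Theorem~12 of
\citet{simon18}, and that Theorem~\ref{thm:source} fails without its decay
assumption. A general MMD can thus be finer than weak convergence locally and
coarser at infinity. A classification must handle both effects.

Later work has gone beyond weak convergence mainly through unbounded continuous
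kernels, which add convergence of moments \citep{modeste24,barp24}. The latter
paper also gives conditions that enforce tightness. On the negative side,
\citet{steinwart21} show that MMDs cannot reliably distinguish measures that
are far apart in total variation, and \citet{scholpple24} show that many
function spaces fit in no RKHS with bounded kernel, which rules out linear
bounds on the corresponding metrics. Such uniform obstructions do not decide
whether two metrics have the same convergent sequences.

The closest structural results concern stationary kernels $\psi(x-y)$.
\citet{riesz33} proved that a measurable positive definite $\psi$ is the sum of
a continuous one and one that vanishes almost everywhere. \citet{segal50} gave
the corresponding splitting of unitary representations. \citet{crum56} showed
that if $\psi$ is also isotropic and $d\ge2$, its only possible discontinuity
is at the origin; see also \citet{gneiting99}. We build on these ideas.
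However, we assume no symmetry of the kernel, only of its convergent sequences.

\paragraph{Contributions.}
For a family $\sV$ of linear subspaces of $\R^d$, say that $P_n$
\emph{$\sV$-converges} to $P$ if
\[
 P_n\to P\ \text{weakly}\qquad\text{and}\qquad
 P_n(a+V)\to P(a+V)\quad\text{for all } a\in\R^d,\ V\in\sV .
\]
Our main result, Theorem~\ref{thm:main}, says that the convergences preserved
by location and scale that an MMD can metrize are exactly the
$\sV$-convergences with $\sV$ \emph{countable}. Uniform convergence of
distribution functions is one of them (Corollary~\ref{cor:kolmogorov}), and on
the line it is the only one besides weak convergence. Half-spaces in dimension
$d\ge2$ would need uncountably many subspaces, and no MMD controls them, with
or without an invariance assumption (Corollary~\ref{cor:halfspace}). Both the
classification and this lower bound rest on a decomposition theorem for
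arbitrary Borel kernels (Theorem~\ref{thm:decomposition}). As a by-product, the
refuted claim of \citet{simon18} becomes true on $\R^d$ once invariance of the
convergence is added to its conditions (Corollary~\ref{cor:weak}).

\paragraph{Outline.}
Section~\ref{sec:notation} sets up notation. Section~\ref{sec:examples}
constructs kernels for all countable $\sV$, and Section~\ref{sec:limit} proves
the limitation that applies to all kernels. Sections~\ref{sec:scale}
and~\ref{sec:rigid} give the classifications under changes of location and
scale and under rigid motions. Section~\ref{sec:counter} shows what fails under
weaker assumptions.

\subsection{Notation, definitions and basic facts}\label{sec:notation}

\paragraph{Notation.}
We write $\sM$ for the finite signed Borel measures on $\R^d$, $\sP$ for the
probability measures, and $\tv{\mu}:=|\mu|(\R^d)$. The restriction of $\mu$ to
a set $A$ is $\mu|_A$, and its image under a map $g$ is $g\mu$. The standard
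Gaussian law on $\R^d$ is $\gamma$. Finite sets count as countable. A family of
linear subspaces is \emph{admissible} if it is countable, contains $\R^d$ and
is closed under intersection. Every countable family generates an admissible
one.

\paragraph{Kernels and MMDs.}
A \emph{kernel} is a real, symmetric, positive definite function on
$\R^d\times\R^d$ that is \emph{bounded and Borel}. Its RKHS need not be
separable. Each $f\in\Hk$ is a uniform limit of linear combinations of
functions $k(\cdot,x)$, hence is Borel. For $\mu\in\sM$, let $\|\mu\|_k$ be the
norm of the functional $f\mapsto\mu(f)$ on $\Hk$. This functional is
represented by $y\mapsto\int k(x,y)\diff\mu(x)$, so
\begin{equation}\label{eq:norm}
 \|\mu\|_k^2=\mu\otimes\mu(k)\qquad\text{and}\qquad
 \|\mu\|_k\le\int\sqrt{k(x,x)}\diff|\mu|(x).
\end{equation}
Being a supremum of integrals, $\|\cdot\|_k$ satisfies Minkowski's inequality
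for mixtures of measures. We put $d_k(P,Q):=\|P-Q\|_k$. The kernel is
\emph{characteristic} if $d_k$ separates $\sP$. It \emph{metrizes} a notion of
convergence if, for sequences in $\sP$, that notion is equivalent to
$d_k(P_n,P)\to0$. If $k$ is continuous, weak convergence of finite non-negative
measures implies convergence in $\|\cdot\|_k$, because the product measures
converge weakly.

\paragraph{Stability and averaging.}
Let $G$ be a group of invertible affine maps. We call $k$ \emph{stable under
$G$} if $d_k(P_n,P)\to0$ implies $d_k(gP_n,gP)\to0$ for every $g\in G$. It is
\emph{location-scale stable} if this holds for the maps $x\mapsto\lambda x+a$
with $\lambda>0$ and $a\in\R^d$. For a Borel probability measure $w$ on $G$,
define the averaged kernel
\begin{equation}\label{eq:average}
 k^w(x,y):=\int k(gx,gy)\diff w(g),\qquad\text{so that}\qquad
 \|\mu\|_{k^w}^2=\int\|g\mu\|_k^2\diff w(g).
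\end{equation}
If $k$ is stable under $G$, then
\begin{equation}\label{eq:same}
 d_k(P_n,P)\to0\quad\Longleftrightarrow\quad d_{k^w}(P_n,P)\to0 .
\end{equation}
The direct implication is dominated convergence. For the converse, every
subsequence has a further subsequence along which $d_k(gP_n,gP)\to0$ for
$w$-almost every $g$. Pick one such $g$ and apply $g^{-1}$.

\section{Kernels that metrize more than weak convergence}\label{sec:examples}

We first show that every countable family of subspaces is realized by an
explicit kernel. Note that $\one_V(x-y)$ is a kernel for any subspace $V$: it
is the inner product of the basis vectors of $\ell^2(\R^d/V)$ indexed by $x+V$
and $y+V$.

\begin{proposition}\label{prop:construction}
Let $\sV$ be a countable family of subspaces and let $(c_V)_{V\in\sV}$ be
positive and summable. Then $\sV$-convergence is metrized by
\[
 k_\sV(x,y):=e^{-|x-y|^2}+\sum_{V\in\sV}c_V\one_V(x-y).
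\]
A countable family and the admissible family it generates define the same
convergence. Distinct admissible families define distinct convergences.
\end{proposition}

The proof uses three lemmas, all of which will be needed again. We say that a
kernel $K$ has a \emph{flat decomposition over} a countable family $\sW$ if
$x\mapsto K(x,x)$ is continuous and
\begin{equation}\label{eq:flat}
 K(x,y)=\sum_{V\in\sW}\one_V(x-y)\,k_V(x,y)\qquad\text{for all }x,y,
\end{equation}
where the $k_V$ are non-zero continuous kernels.

\begin{lemma}\label{lem:algebra}
Let $Q_n\to Q$ weakly be probability measures on a Euclidean space. Let $\sA$
be the class of Borel sets $A$ such that $Q_n|_A\to Q|_A$ weakly.
\begin{enumerate}
\item For Borel $A$, the sequence $(Q_n|_A)$ is weakly relatively compact. If
$A$ is closed, its limit points $\nu$ satisfy $\nu\le Q|_A$.
\item $\sA$ is an algebra. It contains every closed $A$ with
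$\liminf_nQ_n(A)\ge Q(A)$.
\item If a hyperplane belongs to $\sA$, so do the half-spaces that it bounds.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:flat}
If $K$ has the flat decomposition \eqref{eq:flat}, then for $\mu\in\sM$,
\begin{equation}\label{eq:cosets}
 \|\mu\|_K^2=\sum_{V\in\sW}\ \sum_{C\in\R^d/V}\big\|\mu|_C\big\|_{k_V}^2 .
\end{equation}
Moreover, $\sW$-convergence implies convergence in $d_K$.
\end{lemma}

\begin{lemma}\label{lem:shift}
Let $\sV$ be admissible and let $W\notin\sV$ be a subspace. There are $Q\in\sP$
carried by $W$ and $v\notin W$ such that $Q*\delta_{v/n}$ $\sV$-converges
to $Q$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:algebra}]
(i) Relative compactness is Prokhorov's theorem. Testing against non-negative
continuous functions gives $\nu\le Q$. If $A$ is closed, the portmanteau
theorem gives $\nu(A^c)=0$.

(ii) For a closed $A$ as stated, each limit point is at most $Q|_A$ and has
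mass at least $Q(A)$, so it equals $Q|_A$. Clearly $\sA$ is closed under
complements. Let $A,B\in\sA$. Any subsequence has a further one along which the
restrictions of $Q_n$ to the four cells generated by $A$ and $B$ all converge.
The limit for $A\cap B$ is dominated by both $Q|_A$ and $Q|_B$, hence by
$Q|_{A\cap B}$. The same holds for the other cells. The four limits add up to
$Q$, so all four inequalities are equalities.

(iii) If the closed half-space $H$ has boundary $L\in\sA$, then
$\liminf_n Q_n(H)\ge Q(H\setminus L)+Q(L)$ because $H\setminus L$ is open. Now
use (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
By Cauchy--Schwarz, $\sum_V|k_V(x,y)|\le\sup_xK(x,x)$, so we can integrate
\eqref{eq:flat} term by term. For each $V$, only countably many cosets have
positive $|\mu|$-measure. For $x$ outside these cosets,
$\int\one_V(x-y)k_V(x,y)\diff\mu(y)=0$. This gives \eqref{eq:cosets}.

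Let $P_n$ $\sW$-converge to $P$. Fix $V\in\sW$ and consider the closed set
$D:=\{(x,y):x-y\in V\}$. By Fatou's lemma,
\[
 \liminf_n P_n\otimes P_n(D)=\liminf_n\sum_CP_n(C)^2\ge\sum_CP(C)^2=P\otimes P(D),
\]
and likewise for $P_n\otimes P$. By Lemma~\ref{lem:algebra}(ii), the integrals
of $\one_Dk_V$ against both sequences tend to $P\otimes P(\one_Dk_V)$. Hence
the contribution of $V$ to $d_K(P_n,P)^2$ tends to $0$.

If $\sW$ is infinite, enumerate it and let $K_m$ be the sum \eqref{eq:flat}
without its first $m$ terms. The functions $s_m(x):=K_m(x,x)^{1/2}$ are bounded
and continuous, and decrease to $0$. By the previous step and \eqref{eq:norm},
\[
 \limsup_nd_K(P_n,P)=\limsup_nd_{K_m}(P_n,P)\le2P(s_m),
\]
which tends to $0$ as $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Since $\sV$ is admissible, it has a smallest member $V_0$ containing $W$. Choose
$v\in V_0\setminus W$ and let $Q$ be the standard Gaussian law on $W$ (with
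$Q=\delta_0$ if $W=\{0\}$). Weak convergence is clear. If $V\in\sV$ contains
$W$, then $v\in V$, so shifting by $v/n$ preserves every coset of $V$.
Otherwise, a coset of $V$ meets each translate of $W$ in a proper affine
subspace or not at all. It then has mass $0$ under $Q$ and under all its
shifts.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:construction}]
The kernel $k_\sV$ has a flat decomposition over $\sV\cup\{\R^d\}$, so
$\sV$-convergence implies MMD convergence. Conversely, by \eqref{eq:cosets},
its squared MMD is that of the Gaussian kernel plus
$\sum_Vc_V\sum_C(P_n(C)-P(C))^2$, and the Gaussian kernel metrizes weak
convergence by Theorem~\ref{thm:source}. The second claim follows from
Lemma~\ref{lem:algebra}(ii), since $a+(V\cap W)=(a+V)\cap(a+W)$. The third
follows from Lemma~\ref{lem:shift}, where $Q(W)=1$ and $Q*\delta_{v/n}(W)=0$.
\end{proof}

The coordinate hyperplanes give a familiar notion of convergence. The passage
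from weak to uniform convergence below is classical in nature
\citep[see][]{rao62}.

\begin{corollary}\label{cor:kolmogorov}
The kernel $e^{-|x-y|^2}+\sum_{i=1}^d\one\{x_i=y_i\}$ metrizes \emph{Kolmogorov
convergence}, that is, uniform convergence of the distribution functions on
$\R^d$.
\end{corollary}

\begin{proof}
Let $\sV$ consist of the hyperplanes $\{x_i=0\}$. Kolmogorov convergence
implies weak convergence and uniform convergence of the marginal distribution
functions. Their jumps then converge, which gives $\sV$-convergence.

Conversely, under $\sV$-convergence, the algebra $\sA$ of
Lemma~\ref{lem:algebra} contains all products of intervals. Given
$\epsilon>0$, split each axis into finitely many points and open intervals, the
intervals having marginal $P$-mass at most $\epsilon$. The products of these
pieces form a finite partition of $\R^d$ into sets of $\sA$. Every orthant lies
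between two unions of cells whose $P$-masses differ by at most $d\epsilon$.
Hence the upper limit of the Kolmogorov distance is at most $d\epsilon$.
\end{proof}

\section{A limitation common to all kernels}\label{sec:limit}

The kernels of Section~\ref{sec:examples} have very special discontinuities.
The next theorem shows that no other kind survives a random change of location
and scale. It assumes neither that $k$ is stable nor that it is characteristic.

\begin{theorem}\label{thm:decomposition}
Let $w$ be the law of the map $x\mapsto\lambda x+a$, where $\lambda$ is uniform
on $[1,2]$ and $a\sim\gamma$ is independent of $\lambda$. For every kernel $k$,
the average $k^w$ has a flat decomposition over some countable family $\sW$. In
particular, if $P_n$ $\sW$-converges to $P$, then $d_k(gP_n,gP)\to0$ in
$L^2(w)$.
\end{theorem}

\begin{corollary}\label{cor:halfspace}
Let $d\ge2$. For every kernel $k$ there are a closed half-space $H$ and
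$P_n,P\in\sP$ such that
\[
 d_k(P_n,P)\to0,\qquad P(H)=1,\qquad P_n(H)=0\ \text{ for all }n.
\]
The direction of $\partial H$ can be prescribed outside a countable set.
\end{corollary}

The proof of the theorem has two steps. Averaging over translations turns any
kernel into a group representation acting on a \emph{continuous} family of
vectors. This representation can then be split according to the directions in
which it is continuous. By a \emph{Borel representation} we mean a group
$(U_z)_{z\in\R^d}$ of orthogonal operators on a real, possibly non-separable,
Hilbert space $\sK$, such that every function $z\mapsto\ip{U_z\xi}{\eta}$ is
Borel. For a subspace $V$, put
\[
 \sK_V:=\{\xi\in\sK:\ v\mapsto U_v\xi\text{ is norm continuous on }V\}.
\]
This is a closed subspace, invariant under all $U_z$.

\begin{lemma}\label{lem:representation}
For every kernel $k$ there are a Borel representation and a bounded, norm
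continuous map $x\mapsto\xi_x\in\sK$ such that
\[
 \int k(x+a,y+a)\diff\gamma(a)=\ip{U_x\xi_x}{U_y\xi_y}\qquad\text{for all }x,y.
\]
\end{lemma}

\begin{lemma}\label{lem:splitting}
Let $(U_z)$ be a Borel representation.
\begin{enumerate}
\item If $\xi\perp\sK_V$ and $\eta\in\sK$, then $\ip{U_v\xi}{\eta}=0$ for
Lebesgue-almost every $v\in V$.
\item $\sK$ is the orthogonal sum of closed invariant subspaces $\sN_V$, one
for each subspace $V$ of $\R^d$, such that $\sN_V\subset\sK_V$, and
$\sN_V\perp\sK_W$ whenever $W\not\subset V$.
\end{enumerate}
\end{lemma}

Part (i) is the splitting of \citet{riesz33} and \citet{segal50}. We include
its short proof.

\begin{proof}[Proof of Lemma~\ref{lem:representation}]
The formula
\[
 \big\langle[h,x],[h',y]\big\rangle:=\int h(a)h'(a)\,k(x+a,y+a)\diff a
\]
defines a positive definite function on $L^2(\R^d)\times\R^d$. Let $\sK$ be the
Hilbert space generated by vectors $[h,x]$ with these inner products. By a
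change of variables, $U_z[h,x]:=[h(\cdot+z),x+z]$ preserves them, so it extends
to a group of orthogonal operators. Its coefficients between generators are
Borel by Fubini's theorem. All other coefficients are uniform limits of linear
combinations of these.

Let $h$ be the square root of the density of $\gamma$, and put
$\xi_x:=[h(\cdot-x),0]$. Then $U_x\xi_x=[h,x]$, which gives the stated
identity. Finally, $\|\xi_x\|^2\le\|k\|_\infty$ and
\[
 \|\xi_x-\xi_y\|^2=\int\big(h(a-x)-h(a-y)\big)^2k(a,a)\diff a
 \le\|k\|_\infty\,\|h(\cdot-x)-h(\cdot-y)\|_{L^2}^2 ,
\]
which tends to $0$ as $y\to x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:splitting}]
(i) For $h\in L^1(V)$, define $\eta_h\in\sK$ by
$\ip{\zeta}{\eta_h}=\int_Vh(v)\ip{U_v\zeta}{\eta}\diff v$ for all
$\zeta\in\sK$. Then $\|\eta_h\|\le\|h\|_{L^1}\|\eta\|$, and
$U_u\eta_h=\eta_{h(\cdot+u)}$ for $u\in V$. Translation is continuous in $L^1$,
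so $\eta_h\in\sK_V$. Thus $\int_Vh(v)\ip{U_v\xi}{\eta}\diff v=0$ for every $h$,
which proves (i).

(ii) Let $E_V$ be the orthogonal projection onto $\sK_V$. It commutes with all
$U_z$, so it maps each $\sK_W$ into itself. Being self-adjoint, it therefore
commutes with $E_W$. The inequality
$\|U_{u+v}\xi-\xi\|\le\|U_u\xi-\xi\|+\|U_v\xi-\xi\|$ shows that
$\sK_V\cap\sK_W=\sK_{V+W}$. Hence $E_VE_W=E_{V+W}$. Define
\[
 \sN_V:=\{\xi\in\sK_V:\ E_W\xi=0\text{ for all }W\supsetneq V\}.
\]
This space is closed and invariant. If $\xi\in\sN_V$ and $W\not\subset V$, then
$E_W\xi=E_{V+W}\xi=0$. In particular the $\sN_V$ are mutually orthogonal.

Suppose that some $\xi\ne0$ is orthogonal to all of them. Since $E_{\{0\}}$ is
the identity, we can choose $V$ of maximal dimension with $E_V\xi\neq0$. Then
$E_V\xi\in\sN_V$, so $\|E_V\xi\|^2=\ip{\xi}{E_V\xi}=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decomposition}]
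Take $(U_z)$ and $(\xi_x)$ from Lemma~\ref{lem:representation}, and let
$\xi_x^V$ be the projection of $\xi_x$ onto $\sN_V$. Each $\xi_q$ with
$q\in\Q^d$ has only countably many non-zero components. By continuity,
$x\mapsto\xi_x^V$ thus vanishes identically for all $V$ outside a countable
family $\sW$. We obtain
\begin{equation}\label{eq:terms}
 k^w(x,y)=\sum_{V\in\sW}\int_1^2
 \ip{U_{\lambda(x-y)}\xi^V_{\lambda x}}{\xi^V_{\lambda y}}\diff\lambda ,
\end{equation}
where sum and integral can be exchanged because
$\sum_V\|\xi^V_{\lambda x}\|\|\xi^V_{\lambda y}\|\le\|k\|_\infty$.

Suppose that $z:=x-y\notin V$. Then $\sN_V\perp\sK_{\R z}$. By
Lemma~\ref{lem:splitting}(i), for all $\lambda$ outside one null set,
$\ip{U_{\lambda z}\xi^V_q}{\xi^V_{q'}}=0$ for all $q,q'\in\Q^d$. By continuity
this extends to all $q,q'\in\R^d$, and in particular to $q=\lambda x$ and
$q'=\lambda y$. So the term of $V$ in \eqref{eq:terms} vanishes.

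Suppose instead that $x-y\in V$, and let $\pi_V$ be the orthogonal projection
of $\R^d$ onto $V$. Then $x-y=\pi_Vx-\pi_Vy$, and the term of $V$ equals
\[
 k_V(x,y):=\int_1^2
 \ip{U_{\lambda\pi_Vx}\,\xi^V_{\lambda x}}{U_{\lambda\pi_Vy}\,\xi^V_{\lambda y}}
 \diff\lambda .
\]
This formula defines a kernel on all of $\R^d\times\R^d$, which is continuous
because $\sN_V\subset\sK_V$. Discard any $V$ with $k_V=0$. Since
$k^w(x,x)=\int_1^2\|\xi_{\lambda x}\|^2\diff\lambda$ is continuous, we have a
flat decomposition. The last claim follows from Lemma~\ref{lem:flat} and
\eqref{eq:average}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:halfspace}]
Let $\sV$ be the admissible family generated by $\sW$. Let $W$ be any linear
hyperplane outside $\sV$; there is one since $d\ge2$. Take $Q$ and $v$ from
Lemma~\ref{lem:shift}. By Theorem~\ref{thm:decomposition}, there are a map $g$
and a subsequence along which $d_k(g(Q*\delta_{v/n}),gQ)\to0$. These measures
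and the half-space $H:=g(W+(-\infty,0]\,v)$ are as required.
\end{proof}

\section{Classification under changes of location and scale}\label{sec:scale}

We can now state our main result: the examples of Section~\ref{sec:examples}
exhaust all possibilities.

\begin{theorem}\label{thm:main}
A characteristic kernel on $\R^d$ is location-scale stable if and only if it
metrizes $\sV$-convergence for some admissible family $\sV$. This family is
unique, and every admissible family occurs.
\end{theorem}

\begin{remark}[On the scope of Theorem~\ref{thm:main}]
Stability restricts the notion of convergence, and not the kernels that may be
used to metrize it. If a notion has unique limits and is preserved by location
and scale, any kernel that metrizes it is automatically characteristic and
stable. So the theorem decides, for each such notion, whether some bounded
Borel kernel metrizes it. When one does, so does a stationary kernel $k_\sV$.
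\end{remark}

Theorem~\ref{thm:decomposition} takes care of the local behavior of $k$. The
main remaining task is to prevent mass from escaping to infinity. We may assume
that $\|k\|_\infty\le1$, and we work with the smoothed seminorm
\[
 N(\mu):=\|\gamma*\mu\|_k\le\tv{\gamma*\mu}\le\tv{\mu}.
\]
We will use two standard facts. First,
$\tv{\gamma*(\delta_a-\delta_b)}\le|a-b|$. Second, by Scheff\'e's lemma,
$\tv{\gamma*(\nu_n-\nu)}\to0$ whenever finite non-negative measures $\nu_n$
converge weakly to $\nu$. Also, if $k$ is characteristic, then
\begin{equation}\label{eq:injective}
 \mu(\R^d)=0\ \text{ and }\ N(\mu)=0\quad\Longrightarrow\quad\mu=0 ,
\end{equation}
because $\gamma*\mu$ is a multiple of a difference of probability measures and
the Fourier transform of $\gamma$ has no zero.

The first lemma below describes how weak convergence could fail. The second
shows that dilations exclude this.

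\begin{lemma}\label{lem:escape}
Let $k$ be characteristic and stable under a group $G$ that contains all
translations. Suppose that convergence in $d_k$ does not imply weak
convergence. Then there are radii $r_n\to\infty$, measures $\rho_n\in\sP$
carried by $\{|x|\ge r_n\}$, and $\sigma\in\sM$ with $\sigma(\R^d)=1$, such
that
\[
 N\big(\beta*g(\rho_n-\sigma)\big)\to0
 \qquad\text{for all }\beta\in\sM\text{ and }g\in G.
\]
\end{lemma}

\begin{lemma}\label{lem:tight}
If $k$ is characteristic and location-scale stable, then convergence in $d_k$
implies weak convergence.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
Take $P_n$ outside a fixed weak neighborhood of $P$ with $d_k(P_n,P)\to0$.
Passing to a subsequence, we may assume that $P_n$ converges vaguely to a
measure $\nu\ge0$ of mass at most $1$. The restrictions of $P_n$ to any ball
with $\nu$-null boundary then converge weakly. So, if $r_n\to\infty$ slowly
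enough, $\nu_n:=P_n|_{\{|x|<r_n\}}$ converges weakly to $\nu$.

Fix $\beta$ and $g$. By stability and dominated convergence,
\[
 N\big(\beta*g(P_n-P)\big)\le
 \int\big\|\delta_a*g(P_n-P)\big\|_k\diff|\gamma*\beta|(a)\to0 .
\]
Also $N(\beta*g(\nu_n-\nu))\le\tv{\beta}\tv{\gamma*g(\nu_n-\nu)}\to0$.
Therefore
\[
 N\big(\beta*g[(P_n-\nu_n)-(P-\nu)]\big)\to0 .
\]
The masses $c_n$ of $P_n-\nu_n$ converge to $c:=1-\nu(\R^d)$. If $c=0$, the
last display gives $N(P-\nu)=0$. Then $\nu=P$ by \eqref{eq:injective}, and
$P_n\to P$ weakly, which we excluded. So $c>0$, and we can take
$\rho_n:=(P_n-\nu_n)/c_n$ for large $n$, and $\sigma:=(P-\nu)/c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tight}]
Suppose not, and take $r_n,\rho_n,\sigma$ from Lemma~\ref{lem:escape}. We will
find convolutions that barely change $N$, yet spread mass so far in one
direction that a unit shift in that direction becomes invisible.

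For $t>0$, let $A_t\mu$ be the average over $\lambda\in(0,t)$ of the images of
$\mu$ under $x\mapsto\lambda x$. Thus $A_t\delta_x$ is the uniform law on the
segment $[0,tx]$. By dominated convergence,
$N(\beta*A_t(\rho_n-\sigma))\to0$ for all $\beta$ and $t$. Since $\sigma$ has
mass $1$,
\[
 \tv{\gamma*(A_t\sigma-\delta_0)}\le\int\min(2,t|x|)\diff|\sigma|(x)
 \longrightarrow0\qquad\text{as }t\to0.
\]
Together, these give
\begin{equation}\label{eq:identity}
 \lim_{t\to0}\ \limsup_{n\to\infty}\ N(\beta*A_t\rho_n-\beta)=0
 \qquad\text{for every }\beta\in\sM .
\end{equation}

Pass to a subsequence along which the law of $x/|x|$ under $\rho_n$ converges
on the unit sphere. Let $\theta$ be a point in the support of the limit, and
put $\beta_0:=\delta_\theta-\delta_0$. Fix $\epsilon>0$ and let
$S:=\{x\ne0:\,|x/|x|-\theta|<\epsilon\}$. There is $p\in(0,1)$ such that
$\rho_n(S)\ge p$ for all large $n$. For $x\in S$ and $u:=x/|x|$,
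\[
 \tv{\gamma*\beta_0*A_t\delta_x}
 \le\tv{\gamma*(\delta_\theta-\delta_u)}+\tv{(\delta_u-\delta_0)*A_t\delta_x}
 \le\epsilon+\frac{2}{t|x|}.
\]
Hence, for fixed $t$ and all large $n$, the measure $Q=A_t\rho_n$ can be
written as
\begin{equation}\label{eq:mixture}
 Q=pQ'+(1-p)Q''\qquad\text{with }Q',Q''\in\sP\ \text{ and }\
 \tv{\gamma*\beta_0*Q'}\le2\epsilon ,
\end{equation}
by taking $Q':=A_t(\rho_n|_S)/\rho_n(S)$.

Choose $m\ge1$ with $(1-p)^m\le\epsilon$. By \eqref{eq:identity}, we can choose
successively $Q_1,\dots,Q_m$ of the form \eqref{eq:mixture} so that the
measures $\beta_j:=\beta_{j-1}*Q_j$ satisfy
$N(\beta_j-\beta_{j-1})\le\epsilon/m$. Expand $Q_1*\dots*Q_m$ using
\eqref{eq:mixture}. Every term contains a factor $Q_j'$, except for one term of
weight $(1-p)^m$. Therefore
\[
 N(\beta_0)\le\epsilon+\tv{\gamma*\beta_m}
 \le\epsilon+2\epsilon+2(1-p)^m\le5\epsilon .
\]
As $\epsilon$ was arbitrary, $N(\beta_0)=0$. This contradicts
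\eqref{eq:injective}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A map $x\mapsto\lambda x+a$ permutes the cosets of each subspace, so it
preserves $\sV$-convergence. This is the ``if'' part. Uniqueness and occurrence
are in Proposition~\ref{prop:construction}.

Now let $k$ be characteristic and location-scale stable. Take the flat
decomposition of $k^w$ over $\sW$ from Theorem~\ref{thm:decomposition}. By
Proposition~\ref{prop:construction}, it suffices to show that $k$ metrizes
$\sW$-convergence. By Lemma~\ref{lem:flat} and \eqref{eq:same},
$\sW$-convergence implies convergence in $d_k$.

Conversely, let $d_k(P_n,P)\to0$. Then $P_n\to P$ weakly by
Lemma~\ref{lem:tight}. Fix $V\in\sW$, a coset $C$ of $V$, and a weak limit
point $\nu$ of $(P_n|_C)$. By Lemma~\ref{lem:algebra}(i), the measure
$\tau:=P|_C-\nu$ is non-negative. Let $g(x)=\lambda x+a$. By stability and
\eqref{eq:same}, $d_{k^w}(gP_n,gP)\to0$. Since $gC$ is a coset of $V$,
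\eqref{eq:cosets} gives $\|g(P_n|_C-P|_C)\|_{k_V}\to0$. As $k_V$ is continuous,
it follows that
\[
 0=\|g\tau\|_{k_V}^2=\iint k_V(\lambda x+a,\lambda y+a)\diff\tau(x)\diff\tau(y)
 \qquad\text{for all }\lambda>0,\ a\in\R^d.
\]
Letting $\lambda\to0$ yields $k_V(a,a)\,\tau(\R^d)^2=0$ for all $a$. Since
$k_V\neq0$, we get $\tau=0$. So $P|_C$ is the only limit point of $(P_n|_C)$,
and $P_n(C)\to P(C)$.
\end{proof}

We record two consequences. The first shows that the list is finite if each
coordinate may have its own unit.

\begin{corollary}\label{cor:units}
On $\R$, a characteristic, location-scale stable kernel metrizes either weak or
Kolmogorov convergence. On $\R^d$, the convergences metrized by characteristic
kernels that are stable under translations and positive diagonal matrices
correspond bijectively to the intersection-closed families of subsets of
$\{1,\dots,d\}$ that contain the full set. The weakest is weak convergence and
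the strongest is Kolmogorov convergence.
\end{corollary}

\begin{proof}
Let $\sV$ be given by Theorem~\ref{thm:main}. By uniqueness, every positive
diagonal matrix permutes $\sV$. The orbit of $V\in\sV$ under these matrices is
a connected countable subset of a Grassmannian, hence a single point. So $V$ is
invariant under their linear span, which contains the coordinate projections.
Thus $V$ is a coordinate subspace. Conversely, any admissible family of
coordinate subspaces gives a convergence with the required invariance. The
largest such family is generated by the coordinate hyperplanes, and
Corollary~\ref{cor:kolmogorov} applies.
\end{proof}

The second characterizes weak convergence without the decay assumption of
Theorem~\ref{thm:source}. It also shows that, for stable characteristic
kernels, separability of $\Hk$ forces continuity.

\begin{corollary}\label{cor:weak}
For a kernel $k$ on $\R^d$, the following are equivalent.
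\begin{enumerate}
\item $k$ metrizes weak convergence.
\item $k$ is characteristic, location-scale stable and continuous.
\item $k$ is characteristic and location-scale stable, and $\Hk$ is separable.
\end{enumerate}
\end{corollary}

\begin{proof}
Under (i), $k$ is characteristic and stable. It is continuous because
$x\mapsto\delta_x$ is continuous for $d_k$, as observed by \citet{simon23}.
Under (ii), the functions $k(\cdot,q)$ with $q\in\Q^d$ span a dense subspace of
$\Hk$. Under (iii), $\R^d$ is separable for the metric
$d_k(\delta_x,\delta_y)$. By Theorem~\ref{thm:main}, the cosets of each
$V\in\sV$ are open for this metric. There can only be countably many of them,
so $\sV=\{\R^d\}$.
\end{proof}

\section{Classification under rigid motions}\label{sec:rigid}

One may prefer to fix the unit of length and to require instead that
convergence does not depend on the orthonormal frame. By rigid motions we mean
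the maps $x\mapsto Rx+a$ with $R\in SO(d)$. The next theorem extends the
phenomenon found by \citet{crum56} from isotropic kernels to isotropic
convergences.

\begin{theorem}\label{thm:rigid}
Let $d\ge2$. A characteristic kernel is stable under rigid motions if and only
if it metrizes one of the following:
\begin{enumerate}
\item weak convergence;
\item weak convergence together with $P_n(\{x\})\to P(\{x\})$ for all $x$.
\end{enumerate}
\end{theorem}

Let $\omega_r$ be the uniform law on the sphere of radius $r$ about the origin.
Sums of two large spheres will play the role of the long segments in
Lemma~\ref{lem:tight}.

\begin{lemma}\label{lem:spheres}
For $d\ge2$ and $v\in\R^d$, we have
$\tv{\gamma*(\delta_v-\delta_0)*\omega_r*\omega_s}\to0$ as
$\min(r,s)\to\infty$.
\end{lemma}

\begin{proof}
For a Borel subset $S$ of the unit sphere, let $\omega_r^S$ be the image of
$\omega_1|_S$ under $z\mapsto rz$. Suppose that $S$ has diameter at most
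$\epsilon$, that $\theta\in S$ and that $u\perp\theta$. The skew matrix
$B:=u\theta^\top-\theta u^\top$ has norm $|u|$ and maps $\theta$ to $u$. Hence
the rotation $R_r:=e^{B/r}$ satisfies $|rR_rz-rz-u|\le\epsilon|u|+O(1/r)$
uniformly in $z\in S$. Moreover,
$\tv{R_r\omega_r^S-\omega_r^S}=\omega_1(S\triangle R_rS)\to0$. Comparing both
$\delta_u*\omega_r^S$ and $\omega_r^S$ with $R_r\omega_r^S$, we get
\begin{equation}\label{eq:cell}
 \limsup_{r\to\infty}\tv{\gamma*(\delta_u-\delta_0)*\omega_r^S}
 \le\epsilon|u|\,\omega_1(S).
\end{equation}

Fix $b\in(0,1)$. For unit vectors with $|\theta\cdot\theta'|\le b$, put
\[
 u':=\frac{v\cdot\theta}{1-(\theta\cdot\theta')^2}
 \big(\theta-(\theta\cdot\theta')\theta'\big),\qquad u:=v-u' .
\]
Then $u\perp\theta$ and $u'\perp\theta'$, and $|u|,|u'|\le M$ for a constant
$M$ depending only on $v$ and $b$. Also
$\delta_v-\delta_0=\delta_{u'}*(\delta_u-\delta_0)+(\delta_{u'}-\delta_0)$.

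Partition the sphere into finitely many Borel cells of diameter at most
$\epsilon$, and expand $\omega_r*\omega_s$ over pairs of cells $(S,S')$. If
$S\times S'$ contains a pair with $|\theta\cdot\theta'|\le b$, then by
\eqref{eq:cell} it contributes at most $2\epsilon M\omega_1(S)\omega_1(S')$ to
the upper limit. The other pairs contribute at most
$2\,\omega_1\otimes\omega_1(|\theta\cdot\theta'|>b)$ in total. Let
$\epsilon\to0$ and then $b\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Both convergences are preserved by rigid motions. Conversely, let $k$ be
characteristic and stable. We write $\diff R$ for the Haar probability measure
on $SO(d)$.

We first show that convergence in $d_k$ implies weak convergence. If not, take
$\rho_n$ and $\sigma$ from Lemma~\ref{lem:escape}, and let
$A\mu:=\int R\mu\diff R$. By dominated convergence,
$N(\beta*A(\rho_n-\sigma))\to0$ for all $\beta\in\sM$. The measure $A\rho_n$ is
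a mixture of laws $\omega_r$ with $r\ge r_n$. For $v\ne0$ and
$\beta_0:=\delta_v-\delta_0$, Lemma~\ref{lem:spheres} thus gives
\[
 N(\beta_0*A\sigma*A\sigma)=\lim_n\lim_mN(\beta_0*A\rho_n*A\rho_m)=0 .
\]
By \eqref{eq:injective}, $\beta_0*A\sigma*A\sigma=0$. This is impossible: the
Fourier transform of $A\sigma$ is non-zero near the origin, and that of
$\beta_0$ vanishes on no open set.

Next we average $k$. Let $w'$ be the law of $x\mapsto Rx+a$, with $R$ Haar
distributed and $a\sim\gamma$ independent. With the notation of
Lemma~\ref{lem:representation}, write $\xi_x=\xi_x^c+\xi_x^s$, where
$\xi_x^c\in\sK_{\R^d}$ and $\xi_x^s\perp\sK_{\R^d}$. Then
\begin{equation}\label{eq:rotation}
 k^{w'}(x,y)=k_c(x,y)+\int\ip{U_{R(x-y)}\xi^s_{Rx}}{\xi^s_{Ry}}\diff R ,
\end{equation}
where $k_c(x,y):=\int\ip{U_{Rx}\xi^c_{Rx}}{U_{Ry}\xi^c_{Ry}}\diff R$ is a
continuous kernel.

Let $\xi\perp\sK_{\R^d}$, $\eta\in\sK$ and $r>0$, and let $Z_1,Z_2,\dots$ be
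independent with law $\omega_r$. For $i\neq j$, the vector $Z_i-Z_j$ has a
Lebesgue density, since its law is rotation invariant and, for $d\ge2$, its
length has a density. By Lemma~\ref{lem:splitting}(i), the vectors $U_{Z_i}\xi$
are almost surely orthogonal. Bessel's inequality gives
$m\,\mathbb{E}\ip{U_{Z_1}\xi}{\eta}^2\le\|\xi\|^2\|\eta\|^2$ for all $m$. So
$\ip{U_z\xi}{\eta}=0$ for $\omega_r$-almost every $z$.

Apply this to $\xi^s_q$ and $\xi^s_{q'}$ for all $q,q'\in\Q^d$, and extend to
$q,q'\in\R^d$ by continuity. It shows that the integral in \eqref{eq:rotation}
vanishes when $x\ne y$. Hence
\[
 k^{w'}(x,y)=k_c(x,y)+\one\{x=y\}\,k_0(x,y),\qquad
 k_0(x,y):=\int\ip{\xi^s_{Rx}}{\xi^s_{Ry}}\diff R ,
\]
and $k_0$ is a continuous kernel.

If $k_0=0$, weak convergence implies convergence in $d_k$ by \eqref{eq:same},
and we are in case (i). Otherwise $k_0(a,a)>0$ for some $a$. By
Lemma~\ref{lem:flat} and \eqref{eq:same}, convergence in the sense of (ii)
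implies convergence in $d_k$. Conversely, let $d_k(P_n,P)\to0$, fix $x$, and
let $g$ be the translation by $a-x$. By \eqref{eq:cosets} and \eqref{eq:same},
\[
 k_0(a,a)\big(P_n(\{x\})-P(\{x\})\big)^2\le d_{k^{w'}}(gP_n,gP)^2\to0 .
\]
So we are in case (ii).
\end{proof}

\section{Counter-examples under weaker assumptions}\label{sec:counter}

We finally ask whether the assumptions can be relaxed. Theorem~\ref{thm:main}
fails, both at infinity and locally, if only rational changes of scale are
allowed. It also fails without translations. The first two examples below also
show that Theorem~\ref{thm:rigid} needs $d\ge2$.

\begin{proposition}\label{prop:counter}
On $\R$ there are characteristic kernels $k_1,k_2,k_3$ that metrize neither
weak nor Kolmogorov convergence, and such that
\begin{enumerate}
\item $k_1$ is continuous, stationary and stable under rational dilations;
\item $k_2$ is stationary and stable under rational dilations, and its MMD
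convergence implies weak convergence;
\item $k_3$ is stable under all positive dilations.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We use a standard almost periodic example. Let $(q_j)$ enumerate $\Q$ and
put $k_1(x,y):=\sum_j2^{-j}\cos(q_j(x-y))$. MMD convergence means convergence
of the characteristic functions at every rational point. This has unique limits
and is preserved by rational dilations. But $\delta_{2\pi n!}$ converges to
$\delta_0$ in this sense.

(ii) Let $T:=\{\sum_{n\ge1}e_n2^{-n!}:e_n\in\{0,1\}\}$ and let $F$ be its
linear span over $\Q$. For rationals $a_1,\dots,a_m$, the compact set
$a_1T+\dots+a_mT$ is covered by $2^{mn}$ intervals of length
$O(2^{-(n+1)!})$, for every $n$. So $F$ is a Borel subgroup of Lebesgue measure
zero. Put $k_2(x,y):=e^{-(x-y)^2}+\one_F(x-y)$. The first term metrizes weak
convergence and the second is invariant under rational dilations, which gives
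the stated properties. Let $P$ be an atomless law on $T$, and let $t_n\to0$
with $t_n\notin F$. Then $P*\delta_{t_n}\to P$ in Kolmogorov distance, but
$d_{k_2}(P*\delta_{t_n},P)^2\ge2$.

(iii) The kernel $k_3(x,y):=e^{-(x-y)^2}+\one\{x>0\}\one\{y>0\}$ metrizes weak
convergence together with convergence of the mass of $(0,\infty)$. In this
sense $\delta_{-1/n}$ converges to $\delta_0$, while $\delta_{1/n}$ does not.
\end{proof}

Joint measurability of the kernel matters too. To define the MMD as a supremum
over the unit ball of $\Hk$, it is enough that all functions in $\Hk$ be Borel.
A construction in the style of Sierpi\'nski shows that this is not enough for
Corollary~\ref{cor:halfspace}.

\begin{proposition}\label{prop:ch}
Assume the continuum hypothesis. There is a bounded positive definite function
on $\R^2\times\R^2$ whose RKHS consists of Borel functions and whose MMD
convergence implies $P_n(H)\to P(H)$ for every half-plane $H$.
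\end{proposition}

\begin{proof}
Enumerate the lines of the plane as $(L_\alpha)_{\alpha<\omega_1}$, where
$\omega_1$ now denotes the first uncountable ordinal. The sets
$B_\alpha:=L_\alpha\setminus\bigcup_{\alpha'<\alpha}L_{\alpha'}$ are disjoint,
and each $L_\alpha\setminus B_\alpha$ is countable. Consider
\[
 e^{-|x-y|^2}+\one\{x=y\}+\sum_\alpha\one_{B_\alpha}(x)\one_{B_\alpha}(y).
\]
A function in its RKHS is a continuous function plus countable linear
combinations of indicators of points and of sets $B_\alpha$, so it is Borel.
The RKHS contains these indicators and contains the Gaussian RKHS
contractively. MMD convergence therefore implies weak convergence and
convergence of the masses of all points and all $B_\alpha$. Fatou's lemma gives
$\liminf_nP_n(L_\alpha)\ge P(L_\alpha)$, and
Lemma~\ref{lem:algebra}(ii)--(iii) concludes.
\end{proof}

\section{Conclusion}

\citet{simon23} characterized when an MMD metrizes weak convergence, for
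kernels whose RKHS vanishes at infinity. We have determined how much further
bounded Borel kernels can go on $\R^d$. Among the convergences that do not
depend on origin and unit, they can add to weak convergence the masses of the
translates of countably many subspaces, and nothing else. This is enough for
the Kolmogorov distance in every dimension. It is not enough for half-spaces
when $d\ge2$, and that obstruction holds for every such kernel. For
characteristic kernels, invariance of the convergence also prevents mass from
escaping to infinity, without any decay of the kernel. Our proofs use the group
structure of $\R^d$ throughout, and we leave open the corresponding
classification on other homogeneous spaces.

\end{document}
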